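# Orthonormal Wavelets of Nearly Shortest Support for Large Integer Dilations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $w_M(k)$ be the least support width of an orthonormal wavelet basis of class $C^k$ on the line, with integer dilation $M$ and one compactly supported scaling function. We prove that

$$w_M(k)=k\left[1+\frac{\log\log M-\gamma}{\log M}+O\left(\Big(\frac{\log\log M}{\log M}\Big)^2\right)\right]+O(1),$$

where $\gamma$ is Euler's constant and the implied constants are absolute. The best asymptotic ratio of regularity to width therefore tends to 1 as $M\to\infty$. For every $k\ge1$ the width $k+2$ of the $C^k$ B-spline can be reached, and the least dilation which allows this is $k^ke^{O(k)}$.

## 1. Introduction

An orthonormal wavelet basis with integer dilation $M\ge2$ is an orthonormal basis of $L^2(\mathbb R)$ of the form

$$M^{-m/2}\psi^l(M^{-m}x-n),\qquad m,n\in\mathbb Z,\quad l=1,\dots,M-1. \tag{1.1}$$

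Throughout this paper the basis comes from a multiresolution analysis with one compactly supported scaling function $\phi$. We write $w_M(k)$ for the least $w$ such that $\phi$ and all the $\psi^l$ can be chosen in $C^k$, each supported in an interval of length $w$.

The main theorem of I. Daubechies [1] says that $w_2(k)=O(k)$. This order of growth is optimal. A compactly supported $C^k$ solution of a finite dyadic refinement equation has width at least $k+2$, whether or not its translates are orthogonal [3], and the B-spline has exactly this width. What remains is to find how much support has to be paid for orthogonality.

For the wavelets of [1] the price is high. Their ratio of regularity to width tends to $\frac12(1-\log_43)\approx .104$; see [4], [5], [6]. H. Volkmer [7] raised the dyadic ratio to about $.19$ (we quote this value from [9]). Further dyadic examples are due to P. G. Lemarié-Rieusset and E. Zahrouni [8]. H. Ojanen [9] optimized filters of up to 40 taps numerically, and at that length obtained a Sobolev exponent of about $.21$ per tap.

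For general $M$, the shortest filters with a given number of vanishing moments were found in [10], [11]. Their regularity is studied in [12], and their limit as $M\to\infty$ in [13]. Daubechies asked in [2, p. 338] whether regularity can grow linearly with the support for general $M$, and X. Shi and Q. Sun [14] proved that it can. In the other direction, a count of zeros bounds the ratio by $1-1/M$. We know of no earlier construction in which the ratio approaches 1.

We shall show that orthogonality costs almost nothing when $M$ is large, and we determine the first two terms of the cost. There is an absolute constant $C$ such that, for all $M\ge2$ and $k\ge0$,

$$\left|\,w_M(k)-k-k\,\frac{\log\log M-\gamma}{\log M}\right|\le C+Ck\Big(\frac{\log\log M}{\log M}\Big)^2. \tag{1.2}$$

The upper bound is achieved by real wavelets, and the lower bound holds for complex ones as well. For fixed $k\ge1$ we prove that $w_M(k)\to k+1$ as $M\to\infty$. The inequality $w_M(k)\le k+2$ holds if $M\ge2(2k+10)^{k+2}$, and fails if $M<(k/\pi e)^k$.

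The gain is obtained by enlarging the dilation, and hence the number of wavelets in (1.1). For $M=2$ we do not improve Volkmer's constant. Moderate dilations already help, however. A simple explicit family has asymptotic ratio above $.21$ for all $M\ge7$. For all $M\ge128$ its ratio is above $\frac12$, which no dyadic basis of this kind can achieve.

Section 2 reviews the facts about filters that we need. In Section 3 we produce filters by interpolating a step function at the zeros of an entire function, and obtain the explicit results. Section 4 contains the proof of (1.2). Its main idea is to let the order of the zero of the filter at the frequency $j/M$ depend on $j$. The best dependence, given in subsection 4A, solves an integral equation. The same solution yields the construction (subsection 4B) and, through a maximum principle, the lower bound (subsection 4C). Two technical estimates are proved in the Appendix.

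## 2. Multiresolution Analysis with Dilation $M$

**2.A. A review of filters and wavelet bases.** We use the Fourier transform $\hat f(t)=\int f(x)e^{-2\pi itx}\,dx$. A *scaling function* is a compactly supported $\phi\in L^2(\mathbb R)$ with $\int\phi=1$ and orthonormal integer translates, which satisfies

$$\phi(x)=\sqrt M\sum_nh_n\phi(Mx-n).$$

Only finitely many $h_n$ are non-zero. After translating $\phi$ by a real number we may assume that the first is $h_0$ and the last is $h_D$. The smallest interval containing the support of $\phi$ is then $[0,w]$, with $w=D/(M-1)$. We call $w$ the *width* of $\phi$. With $m_0(t)=M^{-1/2}\sum h_ne^{-2\pi int}$ one has

$$\hat\phi(t)=\prod_{n\ge1}m_0(M^{-n}t),\qquad\sum_{j=0}^{M-1}|m_0(t+j/M)|^2=1. \tag{2.1}$$

The following converse is standard. It combines the Riesz factorization used in [1], A. Cohen's argument [15], and the factorization of paraunitary matrices [16], [10]. We recall the proof in order to keep track of the supports.

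**LEMMA 2.1.** *Let $P\ge0$ be an even trigonometric polynomial of period 1 and degree $D$. Suppose that $P(0)=1$, that $\sum_{j=0}^{M-1}P(t+j/M)=1$, and that $P(t)>0$ for $|t|\le1/2M$. Then there is a real scaling function with $|m_0|^2=P$, and an associated real basis* (1.1), *such that $\phi$ and all the $\psi^l$ are supported in $[0,D/(M-1)]$. The $\psi^l$ are finite linear combinations of the $\phi(M\cdot-n)$.*

Proof: 1. The Riesz lemma [1, Lemma 4.2] gives $m_0$ with real coefficients and $m_0(0)=1$. Define $\hat\phi$ by (2.1), and let $f_n$ be the $n$-th partial product, cut off to $|t|\le M^n/2$. By induction, $\sum_j|f_n(t+j)|^2=1$ a.e. Fatou's lemma gives $\hat\phi\in L^2$. Since $\hat\phi$ has no zero in $[-\frac12,\frac12]$, we have $|f_n|\le c|\hat\phi|$ with $c$ independent of $n$. Hence $f_n\to\hat\phi$ in $L^2$, and the translates of $\phi$ are orthonormal.

2. Let $v(z)=\sum_{n=0}^Nv_nz^n$, where $v_n=(h_{Mn},\dots,h_{Mn+M-1})$ and $v_N\ne0$. This row has norm 1 on $|z|=1$. If $N\ge1$, it follows that $v_0\perp v_N$. With $\Pi_N$ the orthogonal projection onto $v_N$, the row $v(z)(I-\Pi_N+z^{-1}\Pi_N)$ is therefore a polynomial of lower degree, again of norm 1. By repetition, $v$ is the first row of a matrix

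$$U_0(I-\Pi_1+z\Pi_1)\cdots(I-\Pi_N+z\Pi_N), \tag{2.2}$$

where $U_0$ is orthogonal and the $\Pi_i$ are orthogonal projections of rank at most one.

This matrix is unitary on $|z|=1$. Its other rows therefore define filters $g^l$ for which the functions $\psi^l=\sqrt M\sum g_n^l\phi(M\cdot-n)$ generate an orthonormal basis [2, Section 10.2], [10]. The rows of the coefficient of $z^N$ in (2.2) are multiples of $v_N$, so each $g^l$ is supported in $[0,D]$. (If $N=0$, then $\sum h_n=\sqrt M$ forces $D=M-1$, with the same conclusion.) The assertion on the supports follows. ∎

**2.B. What regularity requires of the filter.** Given a scaling function, put

$$p(t)=|m_0(t/M)|^2,\qquad s(t)=M\sin(\pi t/M).$$

We regard trigonometric polynomials, $p$ among them, as entire functions. Part (i) of the next lemma is well known. The periodization in its proof is familiar from the work of T. Eirola [17] and L. Villemoes [18].

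**LEMMA 2.2.** *Let $\phi\in C^k$ be a scaling function of width $w$.*

(i) *The function $p$ vanishes to order at least $2k+2$ at the integers not divisible by $M$, and $1-p$ does so at the multiples of $M$. In particular, $w\ge k+1$.*

(ii) *There is a strictly positive trigonometric polynomial $B$, of period 1 and degree at most $w-k$, such that*

$$p(t)\Big(\frac{s(t)}{\sin\pi t}\Big)^{2k}B(t/M)\le B(t),\qquad t\in\mathbb R. \tag{2.3}$$

Proof: Let $A(t)=\sum_j(t+j)^{2k}|\hat\phi(t+j)|^2$. Up to a constant factor, its Fourier coefficients are the inner products of $\phi^{(k)}$ with its translates. Thus $A$ is a trigonometric polynomial of degree at most $w$. It is positive off the integers, because $\sum_j|\hat\phi(t+j)|^2=1$. By (2.1),

$$A(t)=M^{2k}\sum_{j=0}^{M-1}p(t+j)\,A\Big(\frac{t+j}M\Big). \tag{2.4}$$

Let $2a$ be the order of vanishing of $A$ at 0. From $A(t)\ge t^{2k}|\hat\phi(t)|^2$ we get $a\le k$. Keeping only the term $j=0$ in (2.4) and letting $t\to0$ gives $a\ge k$.

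The term $j=0$ therefore differs from $A(t)$ by $O(|t|^{2k+1})$. Hence $p(t+j)=O(|t|^{2k+1})$ for $1\le j<M$. Since $p\ge0$, these zeros have even order. Together with (2.1) this proves the statement on zeros, and so $D\ge(k+1)(M-1)$.

For (ii), take $B(t)=A(t)/\sin^{2k}\pi t$ and again keep the term $j=0$ in (2.4). ∎

*Remark.* By (i), $p'$ has at least $M(2k+1)$ zeros per period. Hence $2D\ge M(2k+1)$, which gives the bound $k/w\le1-1/M$ mentioned in the introduction.

## 3. Filters Obtained from Entire Functions

**3.A. Interpolating a step.** The polynomial $P$ must satisfy linear identities, be non-negative, and be very small at most frequencies. We obtain all three properties by taking differences of an entire interpolant of the step function.

Interpolation of a step at the zeros of an entire function is a known tool in the theory of Beurling–Selberg extremal functions; see [19], [20], [21]. Here we add the hypothesis (ii) below, which makes the differences non-negative.

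**LEMMA 3.1.** *Let $L>0$, and let $\omega$ be an even entire function with $\omega(z)=O(e^{2\pi L|\operatorname{Im}z|})$. Suppose that*

(i) *$\omega\ge0$ on $\mathbb R$, $\omega\le1$ on $[0,\frac12]$, $\omega(0)=1$, $\omega(\frac12)=0$, and $\omega(v)\to0$ as $v\to+\infty$;*

(ii) *$\omega(t+\frac12)\le\omega(t-\frac12)$ for $t\ge0$;*

(iii) *$\omega(iy)$ is strictly increasing for $y\ge0$.*

*Then there is an even, continuous, integrable $F\ge0$, with $\hat F$ supported in $[-L,L]$, such that $F(0)=1$, $F>0$ on $[-\frac12,\frac12]$, and*

$$\sum_{j\in\mathbb Z}F(t+j)=1\quad(t\in\mathbb R),\qquad F(t)\le\omega(|t|-\tfrac12)\quad(|t|\ge\tfrac12). \tag{3.1}$$

Proof: 1. Define

$$S(z)=\frac12+\frac z{2\pi}\int_{-\infty}^\infty\frac{\omega(z)/\omega(iy)-1}{z^2+y^2}\,dy.$$

The integrand is entire and even in $z$. It is bounded by a constant times $(1+|z|)^2e^{2\pi L|\operatorname{Im}z|}/(1+y^2)$. For $|y|\ge2|z|+2$ this follows from $\omega(iy)\ge1$. For the other $y$, apply the maximum principle on a circle about $z$, of radius at most 5, which stays at distance at least $\frac12$ from $\pm iy$.

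Thus $S$ is entire and $S(z)+S(-z)=1$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in $[-L,L]$.

2. For $v\ge0$ the substitution $y=uv$ gives

$$S(v)=\omega(v)I(v),\qquad I(v)=\frac1\pi\int_0^\infty\frac{du}{(1+u^2)\,\omega(iuv)}.$$

By (iii), $I$ is positive and strictly decreasing, with $I(0)=\frac12$. By (i) and (ii), $\omega\le1$ on $\mathbb R$.

3. Put $F(t)=S(t-\frac12)-S(t+\frac12)$. This function is even. The sum in (3.1) telescopes to $S(-\infty)-S(+\infty)=1$.

For $t\ge\frac12$, (ii) and the monotonicity of $I$ give $0\le F(t)\le\omega(t-\frac12)$. For $|t|\le\frac12$ we have $F(t)=1-S(\frac12-t)-S(\frac12+t)>0$, and $F(0)=1$ because $\omega(\frac12)=0$. Finally, $F\ge0$ and (3.1) imply $\int F=1$. ∎

**3.B. A condition for regularity.** The next statement is a weighted form of the usual transfer operator estimate.

**PROPOSITION 3.2.** *Let $L$ and $F$ be as in Lemma* 3.1. *Let $\eta$ be continuous, of period 1, and positive off the integers. Suppose that*

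$$\sum_{j\in\mathbb Z}\sqrt{F(\delta+j)}\;\eta\Big(\frac{\delta+j}M\Big)\le M^{-\beta}\eta(\delta),\qquad|\delta|\le\tfrac12. \tag{3.2}$$

*Then there is a real basis* (1.1) *for which $\phi$ and the $\psi^l$ are supported in $[0,LM/(M-1)]$ and belong to $C^k$ for all integers $0\le k<\beta$.*

Proof: Put $P(t)=\sum_mF(M(t+m))$. The series converges locally uniformly, by (3.1) and Dini's theorem. The Fourier coefficients of $P$ are $M^{-1}\hat F(n/M)$, so $P$ is a trigonometric polynomial of degree at most $ML$. It satisfies the hypotheses of Lemma 2.1, which provides the basis.

For functions $g$ of period 1, let $Tg(t)=\sum_{j=0}^{M-1}(|m_0|g)((t+j)/M)$. The square root is subadditive, so (3.2) gives $T\eta\le M^{-\beta}\eta$. Consequently

$$\int_{|t|\le M^n/2}\eta(M^{-n}t)\prod_{i=1}^n|m_0(M^{-i}t)|\,dt=\int_0^1T^n\eta\le M^{-n\beta}\max\eta.$$

On $M^{n-1}/2\le|t|\le M^n/2$, the factor $\eta(M^{-n}t)$ is bounded below independently of $n$, and the product is at least $|\hat\phi(t)|$. Summing over $n$ gives $\int|t|^k|\hat\phi(t)|\,dt<\infty$ for $0\le k<\beta$. ∎

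**3.C. An explicit family, and the width of the B-spline.** Fix an integer $K\ge1$ and a number $\rho>0$. Put $n=K+3$ and $a=\pi/\rho$, and define

$$\omega(v)=(\cos\pi v)^{2K}G(v),\qquad G(v)=c\int_v^\infty u\Big(\frac{\sin au}{au}\Big)^{2n}du,$$

where $c$ is chosen so that $G(0)=1$. The function $G$ is even, entire of exponential type $2na$, and decreases to 0 on $[0,\infty)$. It increases along the positive imaginary axis. Lemma 3.1 therefore applies, with $L=K+n/\rho$.

Since $\int_0^{\sqrt6}x(1-x^2/6)^{2n}dx=3/(2n+1)$, we have $c\le a^2(2n+1)/3$. Estimating $|\sin au|$ by 1, we find

$$\sqrt{G(v)}\le\min\big(1,(av)^{-K-2}\big),\qquad v\ge0.$$

We test (3.2) with $\eta(t)=|\sin\pi t|^K\le|\pi t|^K$. The term $j=0$ is at most $M^{-K}(\pi/2)^K\eta(\delta)$. For $j\ne0$ put $v_j=|\delta+j|-\frac12$. By (3.1), the $j$-th term is at most

$$M^{-K}\eta(\delta)\big(\pi v_j+\tfrac\pi2\big)^K\sqrt{G(v_j)}\le M^{-K}\eta(\delta)\big(\rho+\tfrac\pi2\big)^K\min\big(1,(av_j)^{-2}\big).$$

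The $v_j$ form two non-negative progressions of step 1, so the minima add up to at most $2+4/a$. Since $3+4\rho/\pi\le2(\rho+\pi/2)$, condition (3.2) holds with $M^{K-\beta}=2(\rho+\pi/2)^{K+1}$. We have proved the following.

**THEOREM 3.3.** *Let $M\ge2$, $K\ge1$ and $k\ge0$ be integers, and let $\rho>0$. Then*

$$w_M(k)\le\frac M{M-1}\Big(K+\frac{K+3}\rho\Big)\qquad\text{if}\qquad k<K-\log_M\Big[2\big(\rho+\tfrac\pi2\big)^{K+1}\Big].$$

The choice $\rho=\frac15$, $K=6k+12$ gives, for every $M\ge2$,

$$k+1\le w_M(k)\le72k+174. \tag{3.3}$$

Letting $K\to\infty$ gives

$$\liminf_{k\to\infty}\frac k{w_M(k)}\ge\Big(1-\frac1M\Big)\frac\rho{\rho+1}\Big(1-\log_M\big(\rho+\tfrac\pi2\big)\Big). \tag{3.4}$$

Once it is positive, the right-hand side increases with $M$.

Table 1. Lower bounds for the ratio of regularity to width, from (3.4).

| $M$ | 3 | 4 | 7 | 16 | 128 | 1024 |
|---|---|---|---|---|---|---|
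| $\rho$ | .6 | .9 | 1.5 | 2 | 5 | 7 |
| ratio | .073 | .123 | .217 | .338 | .505 | .603 |

**THEOREM 3.4.** *Let $k\ge1$. Then $w_M(k)\to k+1$ as $M\to\infty$. Moreover,*

$$M\ge2(2k+10)^{k+2}\ \Longrightarrow\ w_M(k)\le k+2\ \Longrightarrow\ M\ge\Big(\frac k{\pi e}\Big)^k.$$

Proof: 1. Take $K=k+1$ in Theorem 3.3. Every fixed $\rho$ is allowed when $M$ is large, which together with (3.3) gives the limit. The choice $\rho=2k+8$ gives the first implication.

2. Suppose that $\phi\in C^k$ has width at most $k+2$. By Lemma 2.2, with $z=e^{-2\pi it}$,

$$m_0(t)=\Big(\frac{1+z+\dots+z^{M-1}}M\Big)^{k+1}Q(t),\qquad Q(t)=\sum_{n=0}^{M-1}q_nz^n.$$

The product $\prod_{n\ge1}Q(M^{-n}t)$ is the Fourier transform of a distribution supported in $[0,1]$, with integral 1. Let $Y$ be its primitive, equal to 0 on $x<0$ and to 1 on $x>1$. Then $\phi^{(k)}$ is the $(k+1)$-st backward difference of $Y$. Hence

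$$Y=\sum_{n\ge0}\binom{n+k}k\phi^{(k)}(\cdot-n)$$

is continuous. Also $Y(x)=\sum q_nY(Mx-n)$, so $Y((x+n)/M)-q_nY(x)$ is constant on $[0,1]$. For every $i$, therefore, $Y$ has the increment $q_n^{\,i}$ on some interval of length $M^{-i}$. Continuity forces $|q_n|<1$.

3. The function $|Q(t/M)|^2$ is thus bounded by $M^2$ on $\mathbb R$, and it has exponential type at most $2\pi$. By Bernstein's inequality, its Taylor coefficient of order $2k$ is at most $M^2(2\pi)^{2k}/(2k)!\le M^2(\pi e/k)^{2k}$. On the other hand, by Lemma 2.2,

$$|Q(t/M)|^2=p(t)\Big(\frac{s(t)}{\sin\pi t}\Big)^{2k+2}=\prod_{j\ge1,\ M\nmid j}\Big(1-\frac{t^2}{j^2}\Big)^{-2k-2}+O(t^{2k+2}).$$

The same coefficient is therefore at least 1. ∎

## 4. The Sharp Relation Between Regularity and Width

Until the final theorem we assume $M\ge M_0$, where $M_0$ is a sufficiently large absolute constant. The constants $C,C',C_0,C_1,\dots$, and those implied by $O$, are absolute. We write

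$$\Lambda=\log M,\qquad\Theta=\log\Lambda-\gamma,\qquad g_t(x)=\log|1-t^2/x^2|.$$

**4.A. The distribution of the multiplicities.** We shall start from $(\cos\pi v)^{2L}$ and lower the multiplicity of the zeros $\pm(j-\frac12)$ by about $2\nu(j)$. Removing zeros improves the decay far from the origin. It also costs a factor of about $M^{2\nu(j)}$ at distance $1/M$ from the $j$-th zero. The following choice balances the two effects. For $\lambda>0$, put

$$\nu(x)=\frac\lambda\Lambda f\Big(\frac{\pi x}\Lambda\Big),\qquad f(r)=\int_0^\infty\frac{ue^{-ru}}{1+u^2}\,du=\int_0^\infty\frac{\tau e^{-\tau}}{\tau^2+r^2}\,d\tau. \tag{4.1}$$

The Poisson formula gives $\int_0^\infty\tau(\tau^2+x^2)^{-1}g_r(x)\,dx=\frac\pi2\log(1+r^2/\tau^2)$. Integrating by parts, and using $\int_0^\infty e^{-\tau}\log\tau\,d\tau=-\gamma$, we obtain

$$\frac1\pi\int_0^\infty f(x)g_r(x)\,dx=\frac12\int_0^\infty e^{-\tau}\log\Big(1+\frac{r^2}{\tau^2}\Big)d\tau=\log r+\gamma+f(r). \tag{4.2}$$

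After rescaling, this is the equation on which both halves of the proof rest:

$$\int_0^\infty\nu(x)g_t(x)\,dx-\Lambda\nu(t)=\lambda(\log\pi t-\Theta),\qquad t>0. \tag{4.3}$$

The first integral in (4.1) shows that $f$ is positive, decreasing and convex, with

$$\int_0^\infty f=\frac\pi2,\qquad f(r)\le\frac1{r^2},\qquad\frac1{e\,r(1+r^2)}\le-f'(r)\le\frac1r. \tag{4.4}$$

The middle expression in (4.2) tends to 0 with $r$, so $f(\pi/\Lambda)=\Theta-\log\pi+o(1)$. Consequently

$$\int_0^\infty\nu=\frac\lambda2,\qquad\nu(1)\le\frac{\lambda\Theta}\Lambda,\qquad\nu(x)\le\frac{\lambda\log\Lambda}\Lambda\Big(1+\log\frac1x\Big)\quad(0<x\le1). \tag{4.5}$$

We need to replace the integral in (4.3) by a sum, and $\nu$ by an integer-valued function. The two lemmas which permit this are proved in the Appendix.

**LEMMA 4.1.** *Let $n\ge0$ be non-increasing and integrable on $(0,\infty)$, with $n(x)\le A(1+\log(1/x))$ for $x\le1$. Let $x_i=i$ for all $i$, or $x_i=i-\frac12$ for all $i$. If $j\ge1$, $z\in\mathbb C$ and $0<|z-x_j|\le\frac12$, then*

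$$\sum_{i\ge1}n(i)\log\Big|1-\frac{z^2}{x_i^2}\Big|=n(j)\log|z-x_j|+\int_0^\infty n(x)g_j(x)\,dx+O(A\log2j).$$

**LEMMA 4.2.** *There is an absolute integer $C_0\ge1$ with the following property. Let $X=\max(\Lambda,\sqrt{\lambda\Lambda})$ and $n=\lfloor\nu\rfloor+C_0\chi_{(0,X]}$. Then, for all $t>0$,*

$$\int_0^\infty n(x)g_t(x)\,dx\ge\int_0^\infty\nu(x)g_t(x)\,dx-C_0\Lambda.$$

**4.B. The construction.**

**PROPOSITION 4.3.** *For $M\ge M_0$ and $k\ge0$ there is a real basis* (1.1) *of class $C^k$ for which $\phi$ and the $\psi^l$ are supported in an interval of length at most*

$$k+\frac{k\Theta}\Lambda+C\Big(1+\frac{k\log^2\Lambda}{\Lambda^2}\Big).$$

Proof: 1. For a positive integer $L$, put

$$\mu=\frac{L\log\Lambda}\Lambda,\qquad\lambda=L+C_1(\mu+1),\qquad\alpha=L-\frac{L\Theta}\Lambda-C_2\Big(1+\frac{\mu\log\Lambda}\Lambda\Big).$$

The constants $C_1$, $C_2$ and $M_0$ will be chosen in this order. We consider only those $L$ for which $\alpha>0$.

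Let $n$ be as in Lemma 4.2, and put $N_i=n(i)$. These integers are non-increasing and eventually zero. If $C_2\ge C_0+C_1$, then (4.5) gives

$$1\le N_1\le L-\alpha. \tag{4.6}$$

Define

$$\omega(v)=(\cos\pi v)^{2L}\prod_{i\ge1}\Big(1-\frac{v^2}{(i-\frac12)^2}\Big)^{-2N_i}.$$

2. Because the $N_i$ are non-increasing, $\omega$ is a product of $L$ factors of the form $c_r^2$, with integers $r\ge0$, where

$$c_r(v)=\cos\pi v\,\prod_{i\le r}\Big(1-\frac{v^2}{(i-\frac12)^2}\Big)^{-1}=\prod_{i>r}\Big(1-\frac{v^2}{(i-\frac12)^2}\Big).$$

The first expression gives $c_r(t+\frac12)=\frac{r-t}{r+t}\,c_r(t-\frac12)$ for $t>0$, and hence hypothesis (ii) of Lemma 3.1. The growth condition and hypotheses (i) and (iii) follow from the two expressions and from $1\le N_1<L$. Let $F$ be the function supplied by that lemma.

3. Let $j\ge1$ and $0<|\delta|\le\frac12$. We apply Lemma 4.1 at $z=j-\frac12+\delta$. If $M_0$ is so large that $C_1\log\Lambda\le\Lambda$, we may take $A=2\mu+1+C_0$. Using $|\cos\pi z|\le\pi|\delta|$, Lemma 4.2 and (4.3), we get

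$$\begin{aligned}\tfrac12\log\omega(z)\le{}&L\log\pi+(L-N_j)\log|\delta|-\lambda(\log\pi j-\Theta)\\&-\Lambda\nu(j)+C_0\Lambda+C(\mu+1)\log2j.\end{aligned}$$

Now $\nu(j)\ge N_j-C_0$. By (3.1), the quantity $R_j=\sqrt{F(j+\delta)}\;j^{L+2L/\Lambda}e^{2L/M}$ therefore satisfies

$$\begin{aligned}\log R_j\le{}&(L-N_j)\log|\delta|-\Lambda N_j+\lambda\Theta+C'\Lambda\\&-(\lambda-L)\log\pi j+C'(\mu+1)\log2j,\end{aligned}$$

with $C'$ independent of $C_1$ and $C_2$.

Take $C_1=C'+2$, so that the second line is at most $-2\log2j$. Take $C_2=C_0+C_1+C'$, so that $\lambda\Theta+C'\Lambda\le(L-\alpha)\Lambda$. Then

$$R_j\le\frac1{4j^2}\,|\delta|^\alpha(M|\delta|)^{L-\alpha-N_j}\le\frac1{4j^2}\,|\delta|^\alpha\max(1,M|\delta|)^{L-\alpha}, \tag{4.7}$$

where the last step uses (4.6).

4. Let $\|x\|$ denote the distance from $x$ to $\mathbb Z$. We test (3.2) with

$$\eta(x)=\|x\|^\alpha\max(1,M\|x\|)^{L-\alpha+2L/\Lambda}.$$

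By concavity of the logarithm, $e^{|\delta|}\le e^{1/M}\max(1,M|\delta|)^{1/\Lambda}$ for $|\delta|\le1$. Hence, for $j\ge1$,

$$M^\alpha\eta\Big(\frac{j+\delta}M\Big)\le(j+|\delta|)^{L+2L/\Lambda}\le j^{L+2L/\Lambda}e^{2L/M}\max(1,M|\delta|)^{2L/\Lambda}.$$

By (4.7), the $j$-th term of (3.2) is at most $M^{-\alpha}\eta(\delta)/4j^2$. The same holds for negative $j$, since $F$ and $\eta$ are even. The term $j=0$ is at most $M^{-\alpha}\eta(\delta)$, and for $\delta=0$ all terms vanish. As $1+\pi^2/12<M$, condition (3.2) holds with $\beta=\alpha-1$.

5. We have $\alpha=L(1-\varepsilon)-C_2$, where $\varepsilon=\Theta/\Lambda+C_2\Lambda^{-2}\log^2\Lambda\le\frac12$. Let $L$ be the least integer exceeding $(k+1+C_2)/(1-\varepsilon)$. Then $\beta>k$, and $LM/(M-1)$ satisfies the stated bound. Proposition 3.2 completes the proof. ∎

**4.C. The lower bound.** The function $p$ falls from 1 to 0 on $[0,1]$, while regularity makes $p'$ very small near every non-zero integer. We shall see that these facts are incompatible if the width is too small.

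**PROPOSITION 4.4.** *For $M\ge M_0$ and $k\ge1$, every real or complex scaling function $\phi\in C^k$ has width*

$$w\ge k+\frac{k\Theta}\Lambda-C\Big(1+\frac{k\log^2\Lambda}{\Lambda^2}\Big).$$

Proof: 1. Put $d=w-k$ and $\mu=k\Lambda^{-1}\log\Lambda$. By Lemma 2.2, $d\ge1$. We may assume $d\le\mu$, since otherwise there is nothing to prove. With $B$ as in that lemma, let

$$B_M(t)=B(t/M),\qquad Z(t)=p(t)\Big(\frac{s(t)}{\sin\pi t}\Big)^{2k}B_M(t).$$

The function $(\sin\pi t/s(t))^2$ is a trigonometric polynomial in $t/M$ of degree $M-1$. By Lemma 2.2(i), its $k$-th power divides both $p$ and $p'$, with quotients of degree at most $(M-1)d$. In particular $Z$ has degree at most $Md$ in $t/M$. By (2.3), $0\le Z\le B$ on $\mathbb R$.

2. We extend this inequality to complex $t$ by a classical argument of Bernstein. By the Riesz factorization, $B=|b|^2$ on $\mathbb R$, where

$$b(t)=c\prod_r(e^{2\pi it}-a_r),\qquad c>0,\quad|a_r|>1,$$

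with at most $d$ factors. In the upper half-plane $Z(t)e^{2\pi idt}/b(t)^2$ is bounded and analytic, and on $\mathbb R$ its modulus is at most 1. Hence

$$|Z(t)|\le e^{2\pi d\operatorname{Im}t}|b(t)|^2,\qquad\operatorname{Im}t\ge0.$$

The same holds with $B$ in place of $Z$. Put

$$B_*=c^2\prod_r\big(|1-a_r|+M^{-1}\big)^2.$$

If $j$ is a non-zero integer and $|t-j|\le2/M$, then both $e^{2\pi it}$ and $e^{2\pi it/M}$ lie within $C|j|/M$ of 1. Using reflection for the lower half-plane, we conclude that

$$|Z(t)|,\ |B_M(t)|\le B_*(C|j|)^{2d}\qquad\text{for }|t-j|\le2/M. \tag{4.8}$$

3. Consider the entire functions

$$V(t)=p'(t)\Big(\frac{s(t)}{\pi t\sin\pi t}\Big)^{2k},\qquad W(t)=V(t)\,\frac{B_M(t)^2}{B_*^2}.$$

With $d_1=d(1+1/M)$, point 1 shows that

$$|W(t)|\,(1+|t|)^{2k}e^{-2\pi d_1|\operatorname{Im}t|}\quad\text{is bounded on }\mathbb C. \tag{4.9}$$

Differentiating $p=(\sin\pi t/s)^{2k}Z/B_M$ gives

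$$W=(\pi t)^{-2k}B_*^{-2}\Big[2k\Big(\pi\cot\pi t-\frac{s'}s\Big)ZB_M+Z'B_M-ZB_M'\Big].$$

On the circle $|t-j|=1/M$, both $\cot\pi t$ and $s'/s$ are $O(M)$. This includes the case in which $M$ divides $j$. From (4.8), Cauchy's estimate and $d\le\mu$ we obtain, on this circle and for every $j\ne0$,

$$\log|W(t)|\le-2k\log\pi|j|+\log(kM)+C\mu\log2|j|. \tag{4.10}$$

4. Let $\Omega$ be the plane with the discs $|t-j|\le1/M$, $j\ne0$, removed. Take $\nu$ as in (4.1), with $0<\lambda\le k$ still to be chosen, and define

$$U(t)=2d_1\log\Big|\frac{\sin\pi t}{\pi t}\Big|-2\sum_{i\ge1}\nu(i)\log\Big|1-\frac{t^2}{i^2}\Big|.$$

This function is even and harmonic in $\Omega$. On the $j$-th circle $\log|t-j|=-\Lambda$, so Lemma 4.1 and (4.3) give

$$U(t)\ge-2d\Lambda-2\lambda(\log\pi|j|-\Theta)-C\mu\log2|j|.$$

Together with (4.10), this yields

$$\log|W|-U\le2d\Lambda-2\lambda\Theta+\log(kM)-2(k-\lambda)\log\pi|j|+C_3\mu\log2|j|.$$

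Choose $\lambda=k-(C_3+3)\mu$, which is positive if $M_0$ is large. The last two terms then have a negative sum. Hence $\log|W|-U\le E$ on $\partial\Omega$, where

$$E=2d\Lambda-2\lambda\Theta+\log(kM).$$

5. On $\Omega\cap\{|t|\ge\frac12\}$, the quantity $|\sin\pi t|e^{-\pi|\operatorname{Im}t|}$ has a positive lower bound. Also $\sum\nu(i)\le\lambda/2$, by (4.5). In view of (4.9), for large $t\in\Omega$ the function $\log|W|-U$ is at most a constant plus

$$(-2k+2d_1+2\lambda)\log|t|.$$

The coefficient is negative, since $d_1\le2\mu$ and $k-\lambda\ge3\mu$. The subharmonic function $\log|W|-U$ therefore tends to $-\infty$ at infinity. By the maximum principle it is at most $E$ throughout $\Omega$.

On the circle $|t|=\frac32$ we have $U\le C(d+\nu(1))\le C\mu$. Thus

$$\log|V(t)|\le E+C\mu+2\log^+\frac{B_*}{|B_M(t)|},\qquad|t|=\tfrac32. \tag{4.11}$$

6. We claim that the last term has mean $O(d)$ on this circle. The quotient $B_*/|B_M(t)|$ is a product of at most $2d$ factors of the form

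$$\frac{|a|+1}{|\zeta(\pm t)-a|},\qquad\zeta(t)=M(e^{2\pi it/M}-1),$$

with $a=M(a_r-1)$ or its conjugate. On the circle, $\zeta$ is bounded and bi-Lipschitz, uniformly for $M\ge M_0$. For large $|a|$ the factor is therefore bounded. For bounded $|a|$ it is at most $C/|t-t_*|$, where $t_*$ is a point of the circle at which the denominator is least. In both cases its $\log^+$ has bounded mean, which proves the claim.

7. Since $p(0)=1$ and $p(1)=0$, there is a $t_0\in(0,1)$ with $|p'(t_0)|=1$. Then

$$\log|V(t_0)|\ge2k\log\frac{s(t_0)}{\pi t_0}\ge-\frac{Ck}{M^2}\ge-C\mu.$$

The Poisson kernel of the disc $|t|<\frac32$ at $t_0$ is at most 5. Since $\log|V|$ is subharmonic, (4.11) and point 6 give $\log|V(t_0)|\le E+C\mu$. Hence $E\ge-C\mu$, and so

$$2d\Lambda\ge2k\Theta-C\mu\log\Lambda-\log k-\Lambda.$$

Finally, $\log k\le\log\Lambda+k/\Lambda$. Division by $2\Lambda$ gives the assertion. ∎

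Propositions 4.3 and 4.4 give (1.2) for $M\ge M_0$ and $k\ge1$. For $k=0$, and for the finitely many $M<M_0$, it follows from (3.3) after enlarging $C$, since $\log\log M\ne0$. We have thus established the main result of this paper.

**THEOREM 4.5.** *Let $w_M(k)$ be the least support width of an orthonormal wavelet basis of $L^2(\mathbb R)$ of class $C^k$, with dilation $M$ and one compactly supported scaling function. There is an absolute constant $C$ such that, for all integers $M\ge2$ and $k\ge0$,*

$$\left|\,w_M(k)-k\Big(1+\frac{\log\log M-\gamma}{\log M}\Big)\right|\le C+Ck\Big(\frac{\log\log M}{\log M}\Big)^2.$$

*In particular, as $M\to\infty$, both $\liminf_{k\to\infty}k/w_M(k)$ and $\limsup_{k\to\infty}k/w_M(k)$ are*

$$1-\frac{\log\log M-\gamma}{\log M}+O\left(\Big(\frac{\log\log M}{\log M}\Big)^2\right).$$

*Remarks.* 1. Lemma 2.2 and Proposition 4.4 use only that $\phi^{(k)}\in L^2$. The theorem therefore also holds with the Sobolev space $H^k$ in place of $C^k$.

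2. The filters have about $Mw$ taps, but the decomposition and reconstruction algorithms remain cheap. The product (2.2) has at most $w$ non-constant factors, and $U_0$ can be taken to be a reflection. Each factor needs $O(M)$ operations on a block of $M$ samples. The cost is thus $O(w)$ operations per sample, uniformly in $M$.

## Appendix. Two Estimates for Logarithmic Potentials

Proof of Lemma 4.1: The integrals $\int_{i-1}^i|g_j|$, for $i\ge1$, and $\int_0^1(1+\log(1/x))|g_j(x)|\,dx$ are all $O(\log2j)$. Since $n$ is monotone and $n(1)\le A$, replacing $n(x)$ by $n(\lceil x\rceil)$ changes $\int ng_j$ by $O(A\log2j)$. It therefore suffices to prove that $\sum_i|\varepsilon_i|=O(\log2j)$, where

$$\varepsilon_i=\log\Big|1-\frac{z^2}{x_i^2}\Big|-\delta_{ij}\log|z-x_j|-\int_{i-1}^ig_j(x)\,dx.$$

For $i\le2j$, write $g_j(x)=\log|x-j|+\log(x+j)-2\log x$, and split the first logarithm in $\varepsilon_i$ in the same way. Comparing the three pairs of terms gives

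$$|\varepsilon_i|\le\frac C{1+|i-j|}+\frac Ci.$$

For $i>2j$ and $i-1\le x\le i$, both $|z/x_i|$ and $j/x$ are at most $\frac35$, and $|z^2/x_i^2-j^2/x^2|\le Cj/i^2$. Hence $|\varepsilon_i|\le Cj/i^2$. Summing over $i$ proves the lemma. ∎

Proof of Lemma 4.2: 1. Let

$$H(t)=\int_0^Xg_t(x)\,dx=\int_0^t\log\Big|\frac{X+u}{X-u}\Big|\,du.$$

The last integrand is at least $2\min(u/X,X/u)$. Thus $H(t)\ge t^2/X$ for $t\le X$, and $H(t)\ge X+2X\log(t/X)$ for $t\ge X$. With $\{\nu\}$ the fractional part of $\nu$, it suffices to show that

$$\int_0^\infty\{\nu\}g_t\le C\,(H(t)+\Lambda). \tag{A.1}$$

2. By (4.4), $\{\nu(x)\}\le\min(1,X^2/x^2)$. Since $g_t(x)\le2\log^+(t/x)$, the left-hand side of (A.1) is at most $4X(1+\log^+(t/X))$. This proves (A.1) if $X=\Lambda$ or if $t\ge X/2$.

3. Assume now that $X=\sqrt{\lambda\Lambda}>\Lambda$ and $t<X/2$. Put $\sigma=\{\nu\}-\frac12$. As $g_t<0$ on $(X,\infty)$, the left-hand side of (A.1) is at most $\frac12H(t)+\int_0^X\sigma g_t$.

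Let $J$ be any subinterval of $(0,x]$. The function $1/|\nu'|$ is increasing. Substituting $u=\nu$ and using the second mean value theorem and (4.4), we obtain

$$\Big|\int_J\sigma\Big|\le\frac1{|\nu'(x)|}\le\frac{Cx(x+\Lambda)^2}{X^2}. \tag{A.2}$$

4. For $u>0$, the subsets of $(0,2t)$ on which $g_t>u$ and on which $g_t<-u$ are intervals of length at most $Cte^{-u/2}$. The integral of $\sigma$ over each of them is bounded both by this length and by (A.2) with $x=2t$, and hence by the geometric mean of the two bounds. Integration over $u$ gives

$$\Big|\int_0^{2t}\sigma g_t\Big|\le\frac{Ct(t+\Lambda)}X\le C\Big(\frac{t^2}X+\Lambda\Big).$$

On $[2t,X]$ we have $|g_t|\le Ct^2/x^2$ and $|g_t'|\le Ct^2/x^3$. Integration by parts and (A.2) give

$$\Big|\int_{2t}^X\sigma g_t\Big|\le\frac{Ct^2}X+\frac{Ct^2}{X^2}\int_{2t}^X\Big(1+\frac{\Lambda^2}{x^2}\Big)dx\le C\Big(\frac{t^2}X+\Lambda\Big).$$

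Since $t^2/X\le H(t)$, this proves (A.1). ∎
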